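\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cN}{\mathcal N}
\newcommand{\J}{\mathsf J}
\newcommand{\tO}{\tilde O}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Quantum Nonconvex Optimization with Sublinear Query Complexity\\ up to the Noise Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum algorithms can find an $\epsilon$-approximate second-order stationary point ($\epsilon$-SOSP) of a $d$-dimensional nonconvex function with exponentially fewer evaluations than classical algorithms, provided the evaluations are very accurate. Gong, Zhang, and Li obtained $\tO(\log d/\epsilon^{1.75})$ queries under adversarial noise $\tO(\epsilon^{10}/d^5)$. At noise $O(\epsilon^{1.5}/d)$, which up to logarithms is the most that polynomially many queries can tolerate, they obtained $\tO(d^{2.5}/\epsilon^{3.5})$. We improve both bounds with one algorithm, for the same class of functions. It makes $\tO(\log d/\epsilon^{1.75})$ queries up to noise $\tO(\epsilon^{1.5}/d^{7/6})$, and $\tO(d^{1/5}/\epsilon^{1.75})$ queries at noise $O(\epsilon^{1.5}/d)$. For fixed $\epsilon$, the latter bound lies below the classical lower bound $\Omega(d/\log d)$. If the function has $q$ Lipschitz derivatives, the logarithmic query bound holds up to noise $\tO(\epsilon^{1.5}/d^{1+1/(4q-2)})$, and the limiting exponent $1$ of $d$ is optimal. For first-order stationary points, we obtain a dimension-free query bound at noise $O(\epsilon^{1.5}/d)$ without extra smoothness. The proofs combine a Wasserstein bound for Jordan's gradient algorithm with a coupling of two runs that changes form as they separate.
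\end{abstract}

\section{Introduction}

Many problems in machine learning and statistics require minimizing a nonconvex function from its values alone. Quantum computers are well suited to this task. Jordan's algorithm~\cite{Jor05,GAW19} reads all $d$ partial derivatives from one evaluation in superposition, and it underlies quantum speedups for convex optimization~\cite{CCLW20} and for escaping from saddle points~\cite{ZLL21}.

Whether such speedups can be used depends on their robustness. A population risk $F$, for example, is available only through an empirical risk $f$, which may be discontinuous and have many spurious local minima. Ref.~\cite{JLGJ18} modeled this by the single condition $\norm{f-F}_\infty\le\nu$. It showed that polynomially many classical queries find an approximate local minimum of $F$ when $\nu=O(\epsilon^{1.5}/d)$, and that this threshold is optimal up to logarithms.

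Gong, Zhang, and Li~\cite{GZL25} studied quantum algorithms in this model. Their Theorem~1 gives $\tO(\log d/\epsilon^{1.75})$ queries for $\nu=\tO(\epsilon^{10}/d^5)$, and their Theorem~2 gives $\tO(\log^4d/\epsilon^2)$ queries for $\nu=\tO(\epsilon^6/d^4)$.\footnote{Theorem numbers refer to the arXiv version. The notation $\tO$ hides logarithmic factors. An upper bound on the noise is understood with a sufficiently small constant or logarithmic factor.} For larger noise up to $O(\epsilon^{1.5}/d)$, their Theorem~3 gives $\tO(d^{2.5}/\epsilon^{3.5})$ queries, which exceeds their classical lower bound $\Omega(d/\log d)$. They asked whether it can be reduced.

Later work has treated related models. Ref.~\cite{AHF25} obtained nearly dimension-free quantum algorithms for smooth convex functions under noise $\tO(\epsilon^4/d^3)$. Ref.~\cite{CHW25} approached noisy convex optimization through quantum dynamics, and Ref.~\cite{OLMW25} considered stochastic evaluations. For classical algorithms with exact gradients, the rate $\epsilon^{-1.75}$ is now known to be optimal~\cite{Zho26,ZWZ26}. To our knowledge, the bounds of Ref.~\cite{GZL25} are still the best published quantum bounds for second-order stationary points under adversarial noise. This paper improves all three.

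\subsection{Nonconvex Optimization with a Noisy Evaluation Oracle}

\begin{assumption}[Noisy evaluations]\label{as:main}
The target $F\colon\R^d\to\R$ has an $\ell$-Lipschitz gradient and a $\rho$-Lipschitz Hessian, and $F(x_0)-\inf F\le\Delta$ at a given point $x_0$. The noisy function $f$ is Borel measurable, and $\norm{f-F}_\infty\le\nu$ for a known $\nu>0$.
\end{assumption}

This includes the $B$-bounded targets of Refs.~\cite{JLGJ18,GZL25}, with $\Delta=2B$. A point $x$ is an $\epsilon$-approximate first-order stationary point ($\epsilon$-FOSP) if $\norm{\nabla F(x)}\le\epsilon$. It is an $\epsilon$-SOSP if also $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}$. As usual, $\epsilon\le\ell^2/\rho$. We count calls to
\[
U_f\colon|x\rangle|0\rangle\mapsto|x\rangle|f(x)\rangle
\]
and to its inverse. As in Ref.~\cite{GZL25}, registers hold real vectors; see Appendix~\ref{app:finite} for finite superpositions.

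One of our results uses more smoothness.

\begin{assumption}[Smoothness of order $q\ge2$]\label{as:q}
For $3\le j\le q$, the derivative $\nabla^jF$ is $\rho(\rho/\epsilon)^{(j-2)/2}$-Lipschitz in operator norm.
\end{assumption}

For $q=2$ this assumption is empty. For a fixed $F$ with $q$ Lipschitz derivatives, it holds for all small $\epsilon$.

\subsection{Contributions}

Table~\ref{tab} compares our bounds with the earlier ones. In this subsection $\ell$, $\rho$, and $\Delta$ are constants.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Noise strength & Ref.~\cite{GZL25} & This paper\\ \hline
$\nu=O(\epsilon^{1.5}/d)$ & $\tO(d^{2.5}/\epsilon^{3.5})$ & $\tO(d^{0.2}/\epsilon^{1.75})$\\
$\nu=\tO(\epsilon^{1.5}/d^{7/6})$ & $\tO(d^{2.5}/\epsilon^{3.5})$ & $\tO(\log d/\epsilon^{1.75})$\\
$\nu=\tO(\epsilon^{6}/d^{4})$ & $\tO(\log^4d/\epsilon^{2})$ & $\tO(\log d/\epsilon^{1.75})$\\
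$\nu=\tO(\epsilon^{10}/d^{5})$ & $\tO(\log d/\epsilon^{1.75})$ & $\tO(\log d/\epsilon^{1.75})$\\ \hline
\end{tabular}
\caption{Quantum queries sufficient to find an $\epsilon$-SOSP under Assumption~\ref{as:main}.}
\label{tab}
\end{table}

\subsubsection{Upper bounds}

\paragraph{Second-order stationarity: one algorithm up to the noise threshold.} Our main result is the following.

\begin{theorem}[Informal]\label{thm:main}
Under Assumption~\ref{as:main} with $\nu=O(\epsilon^{1.5}/d)$, a quantum algorithm finds an $\epsilon$-SOSP with high probability using
\[
\tO\Big(\Big(1+\big(d^{7/6}\nu/\epsilon^{1.5}\big)^{6/5}\Big)\,\epsilon^{-1.75}\Big)\le\tO\big(d^{1/5}/\epsilon^{1.75}\big)
\]
queries. For $\nu=\tO(\epsilon^{1.5}/d^{7/6})$, the dependence on $d$ is a single factor $\log d$.
\end{theorem}

The power $\epsilon^{1.5}$ in the noise tolerance is the best possible~\cite[Theorem~6]{GZL25}. For fixed small $\epsilon$, comparison with the classical bound $\Omega(d/\log d)$ of \cite[Theorem~7]{GZL25} gives a quantum speedup at every inverse-polynomial noise level up to the threshold.

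\paragraph{Smoother targets: approaching the threshold with logarithmic queries.} The algorithm gains from every additional derivative.

\begin{theorem}[Informal]\label{thm:smooth}
Under Assumptions~\ref{as:main} and~\ref{as:q} with $\nu=\tO(\epsilon^{1.5}/d^{1+1/(4q-2)})$, a quantum algorithm finds an $\epsilon$-SOSP with high probability using $\tO(\log d/\epsilon^{1.75})$ queries.
\end{theorem}

\paragraph{First-order stationarity: no dependence on the dimension.} If only a small gradient is required, the factor $d^{1/5}$ disappears.

\begin{theorem}[Informal]\label{thm:fosp}
Under Assumption~\ref{as:main} with $\nu=O(\epsilon^{1.5}/d)$, a quantum algorithm finds an $\epsilon$-FOSP with high probability using $O(\epsilon^{-1.75}\log(1/\epsilon))$ queries.
\end{theorem}

\paragraph{Techniques.} The analyses of Jordan's algorithm in Refs.~\cite{GAW19,CCLW20} require the applied phase to be nearly linear. We drop this requirement. On a Gaussian state, a nonlinear phase moves the output distribution, in Wasserstein distance, by at most the root mean square of its gradient (Lemma~\ref{lem:jordan}). Only the phase contributed by $f-F$ must be small. This gives Theorem~\ref{thm:fosp}.

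Negative curvature is harder. A random start has overlap only $d^{-1/2}$ with the unstable direction, while the estimation error is much larger and its distribution depends on the query point. We compare two runs at distance $w$. Put $k=d\nu/\epsilon^{1.5}$, measure distance in units of $\sqrt\epsilon$, and ignore logarithms. While $w\ll1/(k\sqrt d)$, the two quantum errors are statistically indistinguishable, so we may treat them as equal. At any distance they can be coupled to within $k^2$, which is harmless once $w\gg k^2$. The two ranges cover all $w$ when $k^3\sqrt d\ll1$, and this is the source of the exponent $7/6$. For larger noise we average several evaluations inside the phase.

Several ingredients are borrowed. Gaussian smoothing was used for this problem in Ref.~\cite{JLGJ18}, and high-order differences in Jordan's algorithm come from Ref.~\cite{GAW19}. Gaussian wave packets were used near saddle points, as perturbations, in Ref.~\cite{ZLL21}. Isolating the linear part of a function by a signed combination of noise operators is an idea of Pisier~\cite{Pis89}. The comparison of two runs that differ along the unstable direction is from Ref.~\cite{JGN17}, and Chebyshev iteration for negative curvature is from Ref.~\cite{AL18}. Our descent step is a variant of the restarted heavy-ball methods of Refs.~\cite{LL22,MT23}.

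\subsubsection{Lower bound}

For completeness, we check that the obstruction of Refs.~\cite{JLGJ18,GZL25} persists under Assumption~\ref{as:q}: for every $q$, a quantum algorithm needs $\exp(\Omega(d\nu/\epsilon^{1.5}))$ queries (Proposition~\ref{prop:lower}). Hence the exponent of $d$ in Theorem~\ref{thm:smooth} is within $1/(4q-2)$ of optimal.

\subsection{Open Questions}
\begin{itemize}
\item We do not determine the exact threshold for polylogarithmic query complexity. For $q=2$, the exponent of $d$ lies between $1$ and $7/6$. Is it $1$?
\item Is any polynomial dependence on $d$ necessary at $\nu=\Theta(\epsilon^{1.5}/d)$? By Theorem~\ref{thm:fosp}, for small constants it could come only from the curvature condition.
\end{itemize}

\subsection{Organization}
Section~\ref{sec:grad} analyzes gradient estimation and proves Theorem~\ref{thm:fosp}. Section~\ref{sec:nc} analyzes negative curvature finding and proves Theorems~\ref{thm:main} and~\ref{thm:smooth}. Section~\ref{sec:lower} contains the lower bound. Standard tools are stated in Appendix~\ref{app:aux}.

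\section{Robustness of Quantum Gradient Estimation}\label{sec:grad}

Define
\[
\kappa=\frac{\ell}{\sqrt{\rho\epsilon}}\ge1,\qquad
\bar\Delta=\Delta\sqrt{\frac{\rho}{\epsilon^3}},\qquad
k=d\nu\sqrt{\frac{\rho}{\epsilon^3}},\qquad
\eta=\frac1{2\sqrt\kappa}.
\]
In all algorithms and proofs we replace $F$ by $\sqrt{\rho/\epsilon^3}\,F(\sqrt{\epsilon/\rho}\;\cdot)$, and likewise $f$. Then
\[
\epsilon=\rho=1,\qquad\ell=\kappa,\qquad\Delta=\bar\Delta,\qquad\nu=k/d,
\]
and under Assumption~\ref{as:q} each $\nabla^jF$ with $2\le j\le q$ is $1$-Lipschitz.

The letters $c,C$ denote positive constants that depend only on $q$. We write $\gamma$ for the standard Gaussian density on $\R^d$, $\norm\cdot_\gamma$ for the $L^2(\gamma)$ norm, and $W_2$ for the quadratic Wasserstein distance. The Hellinger distance is $d_H(P,Q)=\norm{\sqrt P-\sqrt Q}_2$.

\subsection{Jordan's Algorithm on a Gaussian State}

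Let $\Phi\colon\R^d\to\R$ and $\alpha>0$. Prepare $\psi=\sqrt\gamma\,e^{i\alpha\Phi}$, apply the unitary Fourier transform, measure $p\sim|\hat\psi|^2$, and output $p/\alpha$. We denote the law of the output by $\J_\alpha[\Phi]$. If $\Phi(z)$ is a linear combination of $m$ values of $f$, one sample costs $2m$ queries, including uncomputation.

\begin{lemma}\label{lem:jordan}
\begin{enumerate}
\item[(a)] $\J_\alpha[0]=\cN(0,I/(4\alpha^2))$, and adding $\ip gz$ to $\Phi(z)$ translates $\J_\alpha[\Phi]$ by $g$.
\item[(b)] $d_H(\J_\alpha[\Phi],\J_\alpha[\Phi'])\le\alpha\norm{\Phi-\Phi'}_\gamma$.
\item[(c)] If $\Phi\in C^1$, then $W_2(\J_\alpha[\Phi],\J_\alpha[0])\le\norm{\nabla\Phi}_\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds because the transform of $\sqrt\gamma$ is proportional to $e^{-\norm p^2}$, and modulation becomes translation. For (b), Plancherel's theorem gives $\norm{\,|\hat\psi|-|\hat\psi'|\,}_2\le\norm{\psi-\psi'}_2\le\alpha\norm{\Phi-\Phi'}_\gamma$.

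For (c), assume the right side is finite. We have $(\nabla+z/2)\psi=i\alpha\psi\nabla\Phi$. Both $z\psi$ and $\nabla\psi$ are square integrable, and taking Fourier transforms gives
\[
\norm{(p+\nabla/2)\hat\psi}_2=\alpha\norm{\nabla\Phi}_\gamma.
\]
Let $s=|\hat\psi|$. Almost everywhere on $\{s>0\}$,
\[
(p+\nabla/2)s=\operatorname{Re}\big[(\overline{\hat\psi}/s)\,(p+\nabla/2)\hat\psi\big],
\]
and the left side vanishes almost everywhere on $\{s=0\}$. Hence $\norm{(p+\nabla/2)s}_2\le\alpha\norm{\nabla\Phi}_\gamma$. By Lemma~\ref{lem:gauss}(a) with variance $1/4$, the laws with densities $s^2$ and $\cN(0,I/4)$ are within $\alpha\norm{\nabla\Phi}_\gamma$ in $W_2$. Divide by $\alpha$.
\end{proof}

The bound in (c) does not depend on $\alpha$, so the nonlinear part of the phase may be arbitrarily large.

\begin{lemma}\label{lem:grad}
Let $\varepsilon>0$ and $k\le\varepsilon^{3/2}/3000$. For any $x$, one can estimate $\nabla F(x)$ to Euclidean error $\varepsilon$, with probability at least $1-\delta$, using $O(\log(2/\delta))$ queries.
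\end{lemma}

\begin{proof}
Take $\sigma^2=\varepsilon/(60d)$, $\alpha=30\sqrt d/\varepsilon$, and $\Phi^\varphi(z)=(\varphi(x+\sigma z)-\varphi(x-\sigma z))/(2\sigma)$. The Hessian is $1$-Lipschitz, so $\norm{\nabla\Phi^F(z)-\nabla F(x)}\le\sigma^2\norm z^2/2$. Since $\E\norm z^4\le3d^2$, parts (a) and (c) of Lemma~\ref{lem:jordan} show that a sample from $\J_\alpha[\Phi^F]$ has root mean square error at most
\[
\frac{\sqrt d}{2\alpha}+d\sigma^2=\frac\varepsilon{30}.
\]
Its error therefore exceeds $\varepsilon/3$ with probability at most $0.01$. By part (b), replacing $F$ by $f$ changes probabilities by at most $\alpha\nu/\sigma=30\sqrt{60}\,k/\varepsilon^{3/2}<0.09$.

Among $O(\log(2/\delta))$ samples from $\J_\alpha[\Phi^f]$, more than half have error at most $\varepsilon/3$, except with probability $\delta$. On this event some sample lies within $2\varepsilon/3$ of more than half of the samples, and any such sample has error at most $\varepsilon$.
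\end{proof}

\subsection{First-order Algorithm and Performance Guarantee}

\begin{theorem}[Formal version of Theorem~\ref{thm:fosp}]\label{thm:fospF}
There is an absolute constant $c>0$ such that, under Assumption~\ref{as:main} with $k\le c$, an $\epsilon$-FOSP can be found with probability at least $1-\delta$ using
\[
O\Big((1+\bar\Delta)\sqrt\kappa\,\log\frac{(2+\bar\Delta)\kappa}\delta\Big)
\]
queries. Here $\bar\Delta\sqrt\kappa=\Delta\ell^{1/2}\rho^{1/4}\epsilon^{-7/4}$.
\end{theorem}

Let $R=10^{-3}$ and $T_0=\lceil1/\eta\rceil$, so that $1\le\eta T_0\le2$.

\begin{algorithm}[Descent from $x$]\label{alg:descent}
Set $u_0=v_{-1}=0$. For $t=0,\dots,T_0-1$:
\begin{enumerate}
\item Use Lemma~\ref{lem:grad} to obtain an estimate $g_t$ of $\nabla F(x+u_t)$ with error $R^2$.
\item Set $v_t=v_{t-1}-\eta(g_t+u_t)$, $u_{t+1}=u_t+\eta v_t$, and $m_t=(u_t+u_{t+1})/2$.
\item If $\max\{\norm{v_t},\norm{m_t}\}>R$, let $\bar m$ be the projection of $m_t$ onto the ball of radius $R$. Stop, and \emph{move} to whichever of $x\pm\bar m$ has the smaller value of $f$.
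\end{enumerate}
If no move occurs, return the \emph{candidate} $x^+=x+T_0^{-1}\sum_{t<T_0}u_t$.
\end{algorithm}

\begin{lemma}\label{lem:descent}
Suppose that $2\nu\le R^3$ and that all gradient estimates succeed. Then a move decreases $F$ by at least $R^2/10$, and a candidate satisfies $\norm{\nabla F(x^+)}\le1$ and $\norm{x^+-x}\le2R$.
\end{lemma}

\begin{proof}
Put $g=\nabla F(x)$, $A=\nabla^2F(x)+I$, and $Q(u)=\ip gu+\frac12u^\top Au$. Then $\eta^2\norm A\le1/2$. Every $u_t$ used in Step~1 has norm at most $2R$, because $u_t=m_{t-1}+\eta v_{t-1}/2$ for $t\ge1$. Thus
\begin{equation}\label{eq:vel}
v_t-v_{t-1}=-\eta(g+Au_t+e_t),\qquad\norm{e_t}\le3R^2.
\end{equation}
If no move occurs, averaging \eqref{eq:vel} gives $\norm{g+A(x^+-x)}\le R+3R^2$. Since $\norm{x^+-x}\le2R$, we get $\norm{\nabla F(x^+)}\le3R+5R^2\le1$.

For a move, set $u_{-1}=m_{-1}=0$ and consider the energy
\[
E_t=\tfrac12\norm{v_t}^2+\tfrac12u_{t+1}^\top Au_t+\ip g{m_t}
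=\tfrac12\norm{v_t}^2-\tfrac{\eta^2}8v_t^\top Av_t+Q(m_t)\ge\tfrac14\norm{v_t}^2+Q(m_t).
\]
We have $E_{-1}=0$, and \eqref{eq:vel} gives $E_t-E_{t-1}=-\frac\eta2\ip{e_t}{v_t+v_{t-1}}$. At the stopping time $t$, all earlier velocities have norm at most $R$. Hence $E_t\le6R^3+R^2\norm{v_t}\le7R^3+\norm{v_t}^2/8$, and
\[
Q(m_t)\le7R^3-\norm{v_t}^2/8.
\]
If $\norm{m_t}\le R$, then $\norm{v_t}>R$ and $Q(\bar m)\le7R^3-R^2/8$. Otherwise $\norm{\bar m}=R$ and $\min_\pm Q(\pm\bar m)\le7R^3$. The last inequality follows from convexity along the ray when $m_t^\top Am_t\ge0$, and from the choice of sign when $m_t^\top Am_t<0$.

Finally, $F(x+u)-F(x)\le Q(u)-\norm u^2/2+\norm u^3/6$. In both cases $\min_\pm F(x\pm\bar m)-F(x)\le8R^3-R^2/8$. Choosing the sign with $f$ loses at most $2\nu\le R^3$, and $9R^3-R^2/8\le-R^2/10$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fospF}]
Take $c=R^3/3000$. Repeat Algorithm~\ref{alg:descent} from $x_0$ until it returns a candidate, for at most $M_0=\lceil10\bar\Delta/R^2\rceil+1$ rounds. Give each gradient estimate failure probability $\delta/(2M_0T_0)$. If all estimates succeed, Lemma~\ref{lem:descent} allows fewer than $M_0$ moves, and the candidate is an FOSP.
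\end{proof}

\section{Robustness of Quantum Negative Curvature Finding}\label{sec:nc}

\begin{theorem}[Formal version of Theorems~\ref{thm:main} and~\ref{thm:smooth}]\label{thm:mainF}
For every integer $q\ge2$ there are constants $c,C>0$ with the following property. Under Assumptions~\ref{as:main} and~\ref{as:q} with $k=d\nu\sqrt{\rho/\epsilon^3}\le c$, Algorithm~\ref{alg:main} finds an $\epsilon$-SOSP with probability at least $1-\delta$ using at most
\[
C\Big(1+\big(dk^{4q-2}\big)^{\frac1{2q+1}}\log^{20}(2d)\Big)\,(1+\bar\Delta)\sqrt\kappa\,\log(2d)\,\log\frac{(2+\bar\Delta)\kappa}\delta
\]
queries.
\end{theorem}

For $q=2$, the first factor is $\tO(1+(dk^6)^{1/5})\le\tO(d^{1/5})$. For every $q$, it is bounded by a constant when
\[
\nu\le\frac{c\,\epsilon^{3/2}}{\sqrt\rho\;d^{1+1/(4q-2)}\log^{17}(2d)}.
\]
We have not optimized the powers of the logarithm.

To search for negative curvature at a point $x_*$, we replace $F$ by $(F(x_*+\cdot)+F(x_*-\cdot))/2$, and likewise $f$. This preserves the Lipschitz constants and the noise bound, and it doubles the cost of a query. In Sections~\ref{sec:batch} and~\ref{sec:search} we therefore assume that $F$ is even and that the Hessian of interest is $\nabla^2F(0)$.

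\subsection{Gradient Estimation with a Batched Phase}\label{sec:batch}

Let $j$ range over $\{\pm1,\dots,\pm q\}$. Fix weights $c_j=c_{-j}$ with
\begin{equation}\label{eq:weights}
\sum_jc_j=1,\qquad\sum_jc_jj^l=0\quad(1\le l<2q).
\end{equation}
They exist because the odd conditions hold by symmetry and the even ones form a Vandermonde system in $1^2,\dots,q^2$.

Take an integer $N\ge1$ and parameters
\begin{equation}\label{eq:admissible}
0<r\le\tfrac18,\qquad\tau=r/\sqrt d,\qquad0<\lambda\le\tfrac1{2q},\qquad N\lambda^4\le1.
\end{equation}
Let $F_\tau(x)=\E F(x+\tau z)$ for $z\sim\gamma$. Draw independent standard Gaussian vectors $Y=(y_1,\dots,y_N)$ classically, and define
\[
\Phi^\varphi_{x,Y}(z)=\frac1{2N}\sum_{i=1}^N\sum_j\sum_{b=\pm1}\frac{c_j}{j\lambda\tau}\;
\varphi\Big(x+\tau\big(j\lambda z+b\sqrt{1-j^2\lambda^2}\;y_i\big)\Big).
\]
This function is odd in $z$. A sample from $\J_\alpha[\Phi^f_{x,Y}]$ costs at most $CN$ queries.

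\begin{lemma}\label{lem:batch}
There is a decomposition
\[
\Phi^f_{x,Y}(z)=\ip{\nabla F_\tau(x)+G_Y(x)+B(x)}z+\Psi_{x,Y}(z)+\Xi_{x,Y}(z)
\]
such that, for all $x$ and $x'$:
\begin{enumerate}
\item[(a)] $G_Y(0)=0$ and $\E_Y\norm{G_Y(x)-G_Y(x')}^2\le Cr^2\norm{x-x'}^2/N$;
\item[(b)] $\Psi_{x,Y}\in C^1$ and $\E_Y\norm{\nabla\Psi_{x,Y}}_\gamma^2\le C\lambda^{2q}/N$;
\item[(c)] $\E_Y\norm{\Psi_{x,Y}-\Psi_{x',Y}}_\gamma^2\le C\lambda^{2q-2}\norm{x-x'}^2/N$;
\item[(d)] $\norm{B(x)}\le\nu/\tau$ and $\E_Y\norm{\Xi_{x,Y}}_\gamma^2\le C\nu^2/(\tau^2\lambda^2N)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For a vector field $V$, write
\[
S[V](y,z)=\frac12\sum_{j,b}c_j\,V\big(j\lambda z+b\sqrt{1-j^2\lambda^2}\;y\big).
\]
If $V$ is affine, then $S[V]=V(0)$. If $y,z$ are independent standard Gaussians, every argument of $V$ is a standard Gaussian. With $W_x(\zeta)=\nabla F(x+\tau\zeta)$, we have
\[
\nabla_z\Phi^F_{x,Y}=\frac1N\sum_iS[W_x](y_i,z),\qquad\E\,S[W_x]=\nabla F_\tau(x).
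\]
Define
\[
G_Y(x)=\E_z\nabla_z\Phi^F_{x,Y}-\nabla F_\tau(x),\qquad
\Psi_{x,Y}(z)=\Phi^F_{x,Y}(z)-\ip{\nabla F_\tau(x)+G_Y(x)}z.
\]
For (a)--(c) we may assume that $F$ is smooth, so that $\norm{\nabla^lF}\le1$ for $3\le l\le q+1$. Indeed, symmetric mollification preserves evenness and the Lipschitz constants, and it approximates $\nabla F$ uniformly.

\emph{Part (a).} The field $W_0$ is odd, so $S[W_0]=0$ and $G_Y(0)=0$. Let
\begin{equation}\label{eq:V}
V=W_x-W_{x'}-\big(W_x(0)-W_{x'}(0)\big).
\end{equation}
Then $\norm{V(\zeta)}\le\tau\norm{x-x'}\norm\zeta$. The vector $G_Y(x)-G_Y(x')$ is the centered average of $N$ independent copies of $\E_zS[V](y,z)$. Each copy has second moment at most $Cr^2\norm{x-x'}^2$.

\emph{A common estimate.} Let $1\le m\le q$. Suppose that $V(0)=0$ and
\[
\norm{\nabla^lV(\zeta)}\le Kd^{-l/2}\big(1+\norm\zeta/\sqrt d\big)\qquad(1\le l\le m).
\]
Put $D=S[V]-\E_zS[V]$. We claim that
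\begin{equation}\label{eq:common}
\E_{Y,z}\Big\lVert\frac1N\sum_iD(y_i,z)\Big\rVert^2\le\frac{CK^2\lambda^{2m}}N.
\end{equation}
Let $M=1+(\norm y+\norm z)/\sqrt d$. Each moment of $M$ is bounded independently of $d$. For $|\theta|\le1/2$, the curve $\zeta_b(\theta)=\theta z+b\sqrt{1-\theta^2}\,y$ and its first $q$ derivatives have norm at most $C\sqrt dM$. By the chain rule, the $m$th derivative of $V\circ\zeta_b$ has norm at most $CKM^{m+1}$. Taylor's theorem at $\theta=0$ and \eqref{eq:weights} give
\[
\big\lVert S[V](y,z)-\tfrac12(V(y)+V(-y))\big\rVert\le CK\lambda^mM^{m+1}.
\]
The subtracted term does not depend on $z$, so $\E\norm D^2\le CK^2\lambda^{2m}$.

Next expand $V=\sum_lV_l$ by Hermite degree. By Lemma~\ref{lem:gauss}(c),
\[
\E_yD(y,z)=\sum_{l\ge1}\Big(\sum_jc_j(j\lambda)^l\Big)V_l(z).
\]
The coefficients vanish for $l<2q$ and have modulus at most $C\lambda^{2q}$ for $l\ge2q$. Since $\norm V_\gamma\le CK$, we get $\norm{\E_yD}_\gamma^2\le CK^2\lambda^{4q}$. Conditioning on $z$, the left side of \eqref{eq:common} is at most $\E\norm D^2/N+\norm{\E_yD}_\gamma^2$. The claim follows from $\lambda^{4q}\le\lambda^{2m+4}\le\lambda^{2m}/N$.

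\emph{Part (b).} Apply \eqref{eq:common} to $V(\zeta)=W_x(\zeta)-\nabla F(x)-\tau\nabla^2F(x)\zeta$, with $m=q$ and $K=1$. The hypothesis holds because $\norm{\nabla V}\le\tau^2\norm\zeta$ and $\norm{\nabla^lV}\le\tau^l$ for $2\le l\le q$. The average in \eqref{eq:common} equals $\nabla\Psi_{x,Y}$.

\emph{Part (c).} Apply \eqref{eq:common} to the field \eqref{eq:V}, with $m=q-1$ and $K=\norm{x-x'}$. Here $\norm{\nabla^lV}\le\tau^l\norm{x-x'}$ for $1\le l\le q-1$, and the average equals $\nabla(\Psi_{x,Y}-\Psi_{x',Y})$. The function $\Psi_{x,Y}-\Psi_{x',Y}$ is odd, so it has mean zero, and Lemma~\ref{lem:gauss}(b) applies.

\emph{Part (d).} Expand $n(\zeta)=(f-F)(x+\tau\zeta)=\sum_ln_l(\zeta)$ by Hermite degree. Define $B(x)$ by $n_1(z)=\tau\ip{B(x)}z$, and let $\Xi_{x,Y}=\Phi^{f-F}_{x,Y}-\ip{B(x)}z$. Since $\norm n_\gamma\le\nu$, we have $\norm{B(x)}\le\nu/\tau$. Moreover,
\[
\E_Y\Phi^{f-F}_{x,Y}=\frac1\tau\sum_{l\ge0}\Big(\sum_jc_j(j\lambda)^{l-1}\Big)n_l.
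\]
The coefficient is $0$ for $l=0$, is $1$ for $l=1$, and has modulus at most $C\lambda^{2q}$ for $l\ge2$. Hence $\norm{\E_Y\Xi_{x,Y}}_\gamma^2\le C\nu^2\lambda^{4q}/\tau^2$. For fixed $z$, the value $\Phi^{f-F}_{x,Y}(z)$ averages $N$ independent terms bounded by $C\nu/(\lambda\tau)$. Adding their variance and using $\lambda^{4q}\le1/N$ proves (d).
\end{proof}

\subsection{Negative Curvature Finding and Performance Guarantee}\label{sec:search}

Let $C_*$ be a large constant depending only on $q$. The constants $C$ in this subsection do not depend on $C_*$. Assume $k\le1/C_*$, and set
\begin{gather*}
a=10^{-3},\quad\Lambda=3\log(20\sqrt d/a),\quad\Gamma=C_*\Lambda,\quad T=\lceil\Lambda/\eta\rceil,\quad h_t=\frac a{(1+\eta t)^2},\\
\alpha=\Gamma^3\sqrt{\frac dT},\quad N=\Big\lceil\Gamma^{20}\big(dk^{4q-2}\big)^{\frac1{2q+1}}\Big\rceil,\quad\lambda=\frac{\Gamma^5k}{\sqrt N},\quad r=\min\Big\{\frac18,\frac{\sqrt N}\Gamma\Big\}.
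\end{gather*}
Write $\beta=\lambda^q/\sqrt N$. Since $N\ge\Gamma^{20}k^2$, we have $\lambda\le\Gamma^{-5}$ and $N\lambda^4\le1$, so \eqref{eq:admissible} holds. Substitution also gives
\begin{equation}\label{eq:par}
\frac1\Gamma\le r\le\frac{\sqrt N}\Gamma,\qquad
\frac{\sqrt d\,\nu}\tau=\frac kr\le\frac8{C_*},\qquad
\beta\le\Gamma^{-10},\qquad
\frac{\sqrt d\,\lambda^{2q-1}}N\le\Gamma^{-15},
\end{equation}
and
\begin{equation}\label{eq:h}
\eta T\le2\Lambda,\qquad\eta\sum_{t\ge1}h_t\le a,\qquad h_t\ge\frac a{9\Lambda^2}\quad(t\le T).
\end{equation}

\begin{algorithm}[Negative curvature finding]\label{alg:nc}
Draw $p\sim\cN(0,a^2I/d)$, and set $u_0=0$ and $u_1=\eta p$. For $t=1,\dots,T$:
\begin{enumerate}
\item If $\norm{u_t}>1$, return $u_t/\norm{u_t}$.
\item Draw a fresh batch $Y_t$, and sample $g_t\sim\J_\alpha[\Phi^f_{h_tu_t,Y_t}]$.
\item Set $u_{t+1}=2u_t-u_{t-1}-\eta^2(g_t/h_t+u_t/2)$.
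\end{enumerate}
If the loop ends, return nothing.
\end{algorithm}

\begin{proposition}\label{prop:nc}
Algorithm~\ref{alg:nc} makes at most $CNT$ queries. If $\lambda_{\min}(\nabla^2F(0))\le-7/8$, then with probability at least $1/4$ it returns a unit vector $u$ with $u^\top\nabla^2F(0)u\le-1/4$.
\end{proposition}

Let $H=\nabla^2F_\tau(0)$ and $A=H+I/2$. Then $\norm{H-\nabla^2F(0)}\le r\le1/8$ and $\eta^2\norm A\le1/2$.

For the analysis we continue the iteration after it would have returned. Let $\bar u_t$ be the projection of $u_t$ onto the unit ball. Sample $g_t$ at $x_t=h_t\bar u_t$, and put
\begin{equation}\label{eq:rec}
u_{t+1}=2u_t-u_{t-1}-\eta^2(Au_t+e_t),\qquad e_t=g_t/h_t-H\bar u_t.
\end{equation}
This agrees with the algorithm until it returns. By Lemmas~\ref{lem:jordan}(a) and~\ref{lem:batch},
\begin{equation}\label{eq:err}
h_te_t=L(x_t)+G_{Y_t}(x_t)+B(x_t)+\xi_t,\qquad\xi_t\sim\J_\alpha[\Psi_{x_t,Y_t}+\Xi_{x_t,Y_t}],
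\end{equation}
where $L(x)=\nabla F_\tau(x)-Hx$. We have $L(0)=0$, and $L$ is $h_t$-Lipschitz on the ball of radius $h_t$. Solving \eqref{eq:rec} gives
\begin{equation}\label{eq:duhamel}
u_t=K_tp-\eta\sum_{s=1}^{t-1}K_{t-s}e_s,\qquad K_t=\eta\,\mathcal U_{t-1}(I-\eta^2A/2),
\end{equation}
where $\mathcal U_{t-1}(\cos\theta)=\sin(t\theta)/\sin\theta$ is the Chebyshev polynomial of the second kind.

An \emph{ideal run} follows the recursion \eqref{eq:rec} with $e_t$ given by \eqref{eq:err}, except that $\xi_t$ is drawn from
\[
\mu_{x_t,Y_t}:=\J_\alpha[\Psi_{x_t,Y_t}].
\]
We show that the real run is close to an ideal one, that leaving the unit ball certifies negative curvature, and that an ideal run does leave it.

\begin{lemma}[The noisy phase is negligible]\label{lem:ideal}
The real and ideal runs differ by at most $a$ in total variation.
\end{lemma}

\begin{proof}
Given the past, the two laws of $(Y_t,\xi_t)$ have Hellinger distance at most $C\alpha\nu/(\tau\lambda\sqrt N)$, by Lemmas~\ref{lem:jordan}(b) and~\ref{lem:batch}(d). By Lemma~\ref{lem:hell}, the total variation distance is at most
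\[
\frac{C\sqrt T\alpha\nu}{\tau\lambda\sqrt N}=\frac C{r\Gamma^2}\le\frac C\Gamma\le a.\qedhere
\]
\end{proof}

\begin{lemma}[Leaving the ball certifies curvature]\label{lem:cert}
In an ideal run, with probability at least $1-20a$, every $t\le T$ with $\norm{u_t}>1$ satisfies $u_t^\top\nabla^2F(0)u_t\le-\norm{u_t}^2/4$.
\end{lemma}

\begin{proof}
Let $P$ be the square root of the positive part of $A$. On an eigenspace of $A$ with eigenvalue $\omega^2\ge0$, write $\eta\omega=2\sin(\theta/2)$. There $PK_t$ acts as $\sin(t\theta)/\cos(\theta/2)$, and $\cos(\theta/2)\ge1/2$. Hence $PK_t=D\operatorname{Im}(U^t)$ for a fixed unitary $U$ and a real matrix $D$ with $\norm D\le2$.

By Lemmas~\ref{lem:jordan}(c) and~\ref{lem:batch}(b), we can generate each $\xi_t$ together with a vector $Z_t$ such that $\E\norm{\xi_t-Z_t}\le C\beta$ and, given the past and $Y_t$, $Z_t\sim\cN(0,I/(4\alpha^2))$.\footnote{Optimal couplings can be chosen measurably~\cite[Corollary~5.22]{Vil09}.} The sums $\sum_{s<t}U^{-s}Z_s/h_s$ form a martingale. Doob's $L^2$ inequality and \eqref{eq:h} give
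\[
\E\max_{t\le T}\Big\lVert\eta\sum_{s<t}PK_{t-s}\frac{Z_s}{h_s}\Big\rVert
\le2\eta\,\E\max_{t\le T}\Big\lVert\sum_{s<t}U^{-s}\frac{Z_s}{h_s}\Big\rVert
\le\frac{2\eta\sqrt{Td}}{\alpha h_T}\le\frac{C\Lambda^3}{\Gamma^3}.
\]
The point $x_s$ is determined before $Y_s$ is drawn. So \eqref{eq:err}, Lemma~\ref{lem:batch}, and \eqref{eq:par} give
\[
\E\norm{e_s-Z_s/h_s}\le h_s+\frac C\Gamma+\frac{\nu/\tau+C\beta}{h_s}.
\]
Insert both bounds into \eqref{eq:duhamel} and use $\norm{PK_t}\le2$:
\[
\E\max_{t\le T}\norm{Pu_t}\le4a+C\Big(\frac\Lambda\Gamma+\frac{\Lambda^3}{C_*\sqrt d}+\Lambda^3\beta+\frac{\Lambda^3}{\Gamma^3}\Big)\le5a.
\]
The last step holds for large $C_*$, since $\Lambda^3/\sqrt d$ is bounded by an absolute constant. By Markov's inequality, $\max_t\norm{Pu_t}\le1/4$ with probability at least $1-20a$. On that event, $\norm{u_t}>1$ implies
\[
u_t^\top\nabla^2F(0)u_t\le\norm{Pu_t}^2-\tfrac12\norm{u_t}^2+\tfrac18\norm{u_t}^2\le-\tfrac5{16}\norm{u_t}^2.\qedhere
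\]
\end{proof}

\begin{lemma}[An ideal run leaves the ball]\label{lem:escape}
If $\lambda_{\min}(\nabla^2F(0))\le-7/8$, an ideal run has $\norm{u_T}>1$ with probability at least $0.3(1-9a)$.
\end{lemma}

\begin{proof}
\emph{Linear growth.} The least eigenvalue of $A$ is $-\omega^2$ for some $\omega\ge1/2$. Let $v$ be a corresponding unit eigenvector. Define $\theta$ by $2\sinh(\theta/2)=\eta\omega$, so that $\theta\ge\eta/3$. The polynomial $\mathcal U_{t-1}$ is bounded in modulus by $\mathcal U_{t-1}(1)$ on $[-1,1]$ and is nondecreasing on $[1,\infty)$. Therefore
\[
K_tv=\sigma_tv,\qquad\sigma_t:=\norm{K_t}=\frac{\eta\sinh(t\theta)}{\sinh\theta}.
\]
We have $\sigma_{t-s}\le e^{-s\theta}\sigma_t$. Also $\sigma_s\le e^{s\theta}$, because $\sinh\theta\ge\eta\omega$. Finally, $\sigma_T$ is smallest at $\omega=1/2$, where $\sinh\theta\le\eta$. These facts give
\begin{equation}\label{eq:growth}
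\sigma_{t-s}\sigma_s\le\sigma_t,\qquad\sigma_{t-s}\le e^{-\eta s/3}\sigma_t,\qquad\sigma_T\ge\sinh(\Lambda/3)\ge5\sqrt d/a.
\end{equation}

\emph{The coupling.} Fix $p$ with $|\ip pv|\ge a/(2\sqrt d)$. Let $p'=p-2\ip pvv$ and $D_0=\norm{p-p'}\ge a/\sqrt d$. Run two copies $u,u'$ of the recursion from $p,p'$, with the same batches $Y_t$. Draw their errors as follows.
\begin{itemize}
\item If $\norm{x_t-x'_t}\le\Gamma\beta$, draw $\xi_t\sim\mu_{x_t,Y_t}$ and set $\xi'_t=\xi_t$.
\item Otherwise, draw $(\xi_t,\xi'_t)$ from a $W_2$-optimal coupling of $\mu_{x_t,Y_t}$ and $\mu_{x'_t,Y_t}$.
\end{itemize}
Call the resulting law $\mathbb P$. Define $\mathbb P'$ in the same way, except that the common error in the first case is drawn from $\mu_{x'_t,Y_t}$. Then $u$ is an ideal run under $\mathbb P$, and $u'$ is an ideal run under $\mathbb P'$.

The transition laws of $\mathbb P$ and $\mathbb P'$ differ only in the first case, and the case is decided before $Y_t$ is drawn. Lemmas~\ref{lem:jordan}(b), \ref{lem:batch}(c), and~\ref{lem:hell} therefore bound their total variation distance by
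\begin{equation}\label{eq:tv}
C\sqrt T\alpha\cdot\frac{\lambda^{q-1}}{\sqrt N}\cdot\Gamma\beta=C\,\Gamma^4\,\frac{\sqrt d\,\lambda^{2q-1}}N\le a.
\end{equation}
This is the inequality that dictates the batch size $N$.

\emph{Separation.} We now work under $\mathbb P$. In the second case, Lemmas~\ref{lem:jordan}(c) and~\ref{lem:batch}(b) and the triangle inequality for $W_2$ give $\E[\norm{\xi_t-\xi'_t}\mid\text{past}]\le C\beta$. Thus, in both cases,
\[
\E\big[\norm{\xi_t-\xi'_t}\mid\text{past}\big]\le\frac C\Gamma\norm{x_t-x'_t}.
\]
Put $w_t=u_t-u'_t$. Projection is nonexpansive, so $\norm{x_t-x'_t}\le h_t\norm{w_t}$. By \eqref{eq:err} and Lemma~\ref{lem:batch}(a),(d),
\[
\E\norm{e_t-e'_t}\le\Big(h_t+\frac C\Gamma\Big)\E\norm{w_t}+\frac{2\nu}{\tau h_t}.
\]
Let
\[
M=\max_{1\le t\le T}\frac{\E\norm{w_t-K_t(p-p')}}{D_0\sigma_t}<\infty,
\]
so that $\E\norm{w_s}\le(1+M)D_0\sigma_s$. Subtract the two copies of \eqref{eq:duhamel} and apply \eqref{eq:growth}:
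\[
M\le(1+M)\,\eta\sum_{s<T}\Big(h_s+\frac C\Gamma\Big)+\frac{2\nu}{\tau D_0}\,\eta\sum_{s\ge1}\frac{e^{-\eta s/3}}{h_s}
\le(1+M)\Big(a+\frac C{C_*}\Big)+\frac C{C_*}.
\]
The second inequality uses \eqref{eq:par}, \eqref{eq:h}, and $\eta\sum_se^{-\eta s/3}(1+\eta s)^2\le C$. For large $C_*$ we obtain $M\le4a$. By Markov's inequality, with probability at least $1-8a$,
\[
\norm{w_T}\ge D_0\sigma_T/2\ge5/2.
\]
In that event at least one of $u_T,u'_T$ lies outside the unit ball.

Let $\pi(p)$ be the probability that an ideal run from $p$ has $\norm{u_T}>1$. Together with \eqref{eq:tv}, we have shown that $\pi(p)+\pi(p')\ge1-9a$. The event $|\ip pv|\ge a/(2\sqrt d)$ has probability greater than $0.6$. Reflection preserves both this event and the law of $p$, so $\E\,\pi(p)\ge0.3(1-9a)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nc}]
Each of the $T$ samples costs at most $CN$ queries. By Lemmas~\ref{lem:ideal}--\ref{lem:escape}, the success probability is at least $0.3(1-9a)-20a-a>1/4$.
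\end{proof}

\subsection{Proof of Theorem~\ref{thm:mainF}}

Let $M_0=\lceil10\bar\Delta/R^2\rceil+1$ and $M_1=\lceil4\log(2M_0/\delta)\rceil$.

\begin{algorithm}[Finding an SOSP]\label{alg:main}
Start at $x=x_0$, and repeat for at most $M_0$ rounds:
\begin{enumerate}
\item Run Algorithm~\ref{alg:descent} at $x$, with failure probability $\delta/(2M_0T_0)$ per gradient estimate. If it moves, begin the next round at the new point. Otherwise, let $x^+$ be its candidate.
\item Run Algorithm~\ref{alg:nc} $M_1$ times on the symmetrization of $f$ about $x$. For each returned direction $u$, evaluate $f(x\pm u/4)$.
\item If one of these values is at most $f(x)-1/256$, move to that point. Otherwise, output $x^+$.
\end{enumerate}
\end{algorithm}

\begin{proof}
Take $c=\min\{R^3/3000,1/C_*\}$. With probability at least $1-\delta/2$, all gradient estimates succeed. A move in Step~1 then decreases $F$ by at least $R^2/10$. A move in Step~3 decreases it by at least $1/256-2\nu\ge R^2/10$. So the algorithm outputs a point within $M_0$ rounds, and its gradient has norm at most $1$ by Lemma~\ref{lem:descent}.

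Suppose Step~2 is reached at a point with $\lambda_{\min}(\nabla^2F(x))\le-7/8$. By Proposition~\ref{prop:nc}, some returned direction has $u^\top\nabla^2F(x)u\le-1/4$, except with probability $(3/4)^{M_1}\le\delta/(2M_0)$. For this direction,
\[
\min_\pm f(x\pm u/4)-f(x)\le-\frac1{128}+\frac1{384}+2\nu\le-\frac1{256},
\]
and the algorithm moves. A union bound over the rounds shows that, with total probability at least $1-\delta$, the output also satisfies
\[
\lambda_{\min}(\nabla^2F(x^+))\ge-\tfrac78-2R\ge-1.
\]
The number of queries is at most $CM_0\big(T_0\log(2M_0T_0/\delta)+M_1NT\big)$. Substituting $T_0=O(\sqrt\kappa)$, $T=O(\sqrt\kappa\log(2d))$, and the value of $N$ gives the stated bound.
\end{proof}

\section{Quantum Lower Bound for Smooth Targets}\label{sec:lower}

The following instance hides the unstable direction inside a band, as in Refs.~\cite{JLGJ18,GZL25}. We include it only to cover Assumption~\ref{as:q}.

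\begin{proposition}\label{prop:lower}
For every $q\ge2$ there are $c,C>0$ such that the following holds when $\kappa,\bar\Delta\ge C$ and $k\le d$. If a $Q$-query quantum algorithm finds an $\epsilon$-SOSP with probability at least $2/3$ on every instance satisfying Assumptions~\ref{as:main} and~\ref{as:q}, then $1+4Q^2\ge e^{ck}/6$.
\end{proposition}

\begin{proof}
Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. For a unit vector $v$ and a large constant $b=b(q)$, take $x_0=0$ and
\[
F_v(x)=\norm x^2-2\ip vx^2\chi(\norm x^2/b^2).
\]
For $2\le j\le q+1$, its $j$th derivative has norm $O(b^{2-j})$, uniformly in $d$. Also $F_v\ge-4b^2$. So $F_v$ is an admissible target. Let $f_v(x)=\norm x^2$ on the band $|\ip vx|\le\sqrt{\nu/2}$, and let $f_v=F_v$ elsewhere. Then $\norm{f_v-F_v}_\infty\le\nu\le1$.

The band contains no SOSP. For $\norm x\le b$ the Hessian has eigenvalue $-2$, and at other points of the band the gradient has norm at least $2b-O(1)>1$. There is also no SOSP with $\norm x>2b$. Hence every SOSP, and every point with $f_v(x)\ne\norm x^2$, lies in
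\[
S_v=\{x:\norm x\le2b,\ |\ip vx|>\sqrt{\nu/2}\}.
\]
For uniformly random $v$ and any fixed $x$, Lemma~\ref{lem:gauss}(d) gives $\Pr[x\in S_v]\le\varpi:=2e^{-k/(16b^2)}$.

We apply the hybrid argument of Ref.~\cite{BBBV97}. Let $\psi_t$ be the state before query $t$ when the oracle is $\norm x^2$, and let $\Pi_v$ project the query register onto $S_v$. The final states for the oracles $f_v$ and $\norm x^2$ differ in norm by at most $2\sum_t\norm{\Pi_v\psi_t}$. The mean square of this bound is at most $4Q^2\varpi$. With oracle $\norm x^2$, the output lies in $S_v$ with probability at most $\varpi$. Thus $2/3\le2\varpi+8Q^2\varpi$, which is the claim.
\end{proof}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Refs.~\cite{Gro75,Tal96,BGL14,Bal97}]\label{lem:gauss}
\begin{enumerate}
\item[(a)] Let $s\ge0$ belong to $H^1(\R^d)$, and let $s^2$ be a probability density with finite second moment. Then, for $\varsigma>0$,
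\[
W_2^2\big(s^2,\cN(0,\varsigma^2I)\big)\le2\varsigma^2\,\mathrm{KL}\big(s^2\,\Vert\,\cN(0,\varsigma^2I)\big)\le\int\norm{p\,s(p)+2\varsigma^2\nabla s(p)}^2\,dp.
\]
These are Talagrand's transport inequality and the Gaussian logarithmic Sobolev inequality.
\item[(b)] (Poincar\'e inequality.) If $\varphi\in C^1\cap L^2(\gamma)$ has mean zero under $\gamma$, then $\norm\varphi_\gamma\le\norm{\nabla\varphi}_\gamma$.
\item[(c)] (Mehler's formula.) Let $\varphi=\sum_l\varphi_l$ be the orthogonal decomposition of $\varphi\in L^2(\gamma)$ by Hermite degree. For $|\theta|\le1$, we have $\E_{y\sim\gamma}\,\varphi(\theta z+\sqrt{1-\theta^2}\,y)=\sum_l\theta^l\varphi_l(z)$ in $L^2(\gamma)$.
\item[(d)] For a uniformly random unit vector $v\in\R^d$ and any $x$, we have $\Pr[\,|\ip vx|>t\norm x\,]\le2e^{-dt^2/2}$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:hell}
Consider two $T$-step random processes with the same initial law. Suppose that, given any common history, the laws of the next step have Hellinger distance at most $\theta$. Then the processes differ by at most $\sqrt T\,\theta$ in total variation.
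\end{lemma}

\begin{proof}
We may assume $\theta\le1$. The affinity $\int\sqrt{PQ}$ equals $1-d_H(P,Q)^2/2$. Integrating out the steps from last to first shows that the two processes have affinity at least $(1-\theta^2/2)^T\ge1-T\theta^2/2$. Their Hellinger distance is thus at most $\sqrt T\theta$, and it bounds the total variation distance by the Cauchy--Schwarz inequality.
\end{proof}

\section{Remark on Finite Superpositions}\label{app:finite}

The continuous Gaussian register can be replaced by a finite one without extra queries. Fix a mesh $s>0$, and draw an offset $\vartheta$ by reducing a standard Gaussian vector modulo $s\mathbb Z^d$. Prepare the state proportional to $\sum_{m\in\mathbb Z^d}\psi(\vartheta+sm)|m\rangle$, and sample from the squared modulus of its Fourier series. By Poisson summation, the outcome averaged over $\vartheta$ has the law of $p\sim|\hat\psi|^2$ reduced modulo $(2\pi/s)\mathbb Z^d$.

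Truncating the Gaussian tails changes the state by an arbitrarily small amount, uniformly in $\Phi$. For the truncated state, the sample is obtained by a random frequency shift followed by a finite Fourier transform. Reduction modulo a lattice does not increase Hellinger distance, and our proofs compare every real sample with a law whose second moment is bounded in terms of the known parameters. Wrap-around therefore has arbitrarily small probability when $s$ is small enough.

\end{document}
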